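\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Convergence of Jacobian-Free Backpropagation\\ for Optimal Control with Implicit Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacobian-Free Backpropagation (JFB) trains implicitly defined feedback controllers with a cheap but biased gradient. \citet{gelphman2026} proved that minibatch JFB nevertheless converges to stationarity, by carrying an inner-product estimate first through an average over initial states and then through an average over time. We give a shorter, self-contained proof. Their two fluctuation assumptions add up to a single variance bound. Three elementary inequalities then show that the bias of JFB is at most $\sqrt{\gamma}$ times the norm of the true gradient, where $\gamma<1$ is the contraction factor, and the theorem follows by telescoping. The proof also dispenses with both fluctuation assumptions on the JFB integrand, the alignment margin, and two conditions on the learning rates.
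\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper concerns the training of feedback controllers for the problem
\begin{equation}
\min_{u}\ \int_0^T L(t,z_x,u)\,dt+G(z_x(T)),
\qquad \dot z_x=f(t,z_x,u),\quad z_x(0)=x,
\label{eq:oc}
\end{equation}
with state $z_x(t)\in\R^n$, control $u(t)\in\R^m$, running cost $L$ and terminal cost $G$. A learned value function yields a controller through maximization of the Hamiltonian. If the maximizer has no closed form, it is computed as a fixed point, and an exact training gradient costs one linear solve per time step and per trajectory. Jacobian-Free Backpropagation (JFB) \citep{fung2022} skips these solves. This introduces a bias that larger batches do not remove.

\subsection{Our Contribution}
The main theorem of \citet[Theorem~4.11]{gelphman2026} states that stochastic gradient descent (SGD) with JFB updates drives the weighted average of the squared gradient norms to zero in expectation. Their proof tracks the \emph{inner product} of the true and JFB integrands. Averaging does not preserve a lower bound on an inner product, so each of the two averages needs a covariance estimate, and each estimate needs hypotheses on both integrands.

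We track the \emph{difference} of the integrands, which passes through both averages at once by Jensen's inequality. This gives the following.
\begin{itemize}
\item \textbf{A shorter proof:} One lemma with a three-step proof (Lemma~\ref{lem:bias}) replaces the two alignment lemmas of \citet{gelphman2026} and the two matrix lemmas they import. It needs no spectral splitting and no covariance estimate.
\item \textbf{Fewer hypotheses:} Theorem~\ref{thm:main} has the same conclusion as the original. It assumes nothing about the fluctuations of the JFB integrand and needs no margin $\epsilon_v>0$. The learning rates need not be monotone or start below a threshold.
\item \textbf{Constant learning rates:} As a by-product, a small constant learning rate makes the gradients converge to zero almost surely (Corollary~\ref{cor:constant}).
\end{itemize}

\section{Related Works}
\label{sec:related}
For a single fixed-point layer, \citet{fung2022} showed that JFB gives a descent direction under contractivity and conditioning assumptions. \citet[Theorem~1]{geng2021} gave a related criterion, which compares a residual with the extreme singular values of the parameter Jacobian. \citet{bolte2023} bounded the absolute error of one-step differentiation using the identity $(I-D)^{-1}-I=D(I-D)^{-1}$. Step~1 of our proof is a relative-error version of these calculations.

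The convergence of SGD with a relative bias smaller than one is classical. It goes back to \citet{polyak1973}, and \citet{aicher2019} and \citet{ajalloeian2020} give recent treatments. We use the standard telescoping argument \citep[Section~4.3]{bottou2018}, as do \citet{gelphman2026}, and write it out in full. The use of a random iterate follows \citet{ghadimi2013}. The constant learning rate argument is the usual one under a strong growth condition \citep{schmidt2013,vaswani2019}.

The closest works are \citet{gelphman2025}, which proves descent for a single trajectory, and \citet{gelphman2026}, to which the setting, the assumptions and the convergence theorem are due. \citet{li2026} extend that analysis to nonsmooth safety layers under gradient flow. They keep the two-stage alignment argument and the hypotheses on both integrands. To our knowledge, the merging of the two fluctuation assumptions and the resulting bias bound $\sqrt\gamma$ are new.

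\section{Background}
\label{sec:background}

\subsection{Optimal Control and Implicit Networks}
The generalized Hamiltonian of \eqref{eq:oc} is $\mathcal H(t,z,p_x,u)=-\langle p_x,f(t,z,u)\rangle-L(t,z,u)$. Given a model $\phi_\theta$ of the value function, with $\theta\in\R^p$, the feedback $u_\theta^\star(t,z)$ maximizes $\mathcal H(t,z,\nabla_z\phi_\theta,\cdot)$. It is represented as the fixed point $u_\theta^\star=T_\theta(u_\theta^\star;t,z)$ of an operator such as a gradient ascent step. Implicit differentiation gives
\begin{equation}
\frac{du_\theta^\star}{d\theta}=(I-D_\theta)^{-1}M_\theta,
\qquad
D_\theta=\frac{\partial T_\theta}{\partial u}(u_\theta^\star;t,z),
\qquad
M_\theta=\frac{\partial T_\theta}{\partial\theta}(u_\theta^\star;t,z).
\end{equation}
JFB uses $M_\theta$ in place of $(I-D_\theta)^{-1}M_\theta$.

\subsection{Training Problem Formulation}
Let $J_x(\theta)$ be the cost in \eqref{eq:oc} under the feedback $u_\theta^\star$, and let $\rho$ be a distribution of initial states. Training minimizes the function $F:\R^p\to\R$ given by
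\begin{equation}
F(\theta)=\E_{x\sim\rho}[J_x(\theta)].
\end{equation}

\section{Convergence Analysis}
\label{sec:convergence}
Norms are Euclidean for vectors and spectral for matrices. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Notation and Essential Assumptions}
Items 4.1--4.6 carry the same numbers as in \citet{gelphman2026}. We keep only the parts that we use, and list the omitted parts in Remark~\ref{rem:compare}.

\begin{assumption}[Smoothness and Contractivity]
\label{as:T}
The operator $T_\theta$ is $C^1$ in all its arguments and is a $\gamma$-contraction in $u$, for a fixed $\gamma\in(0,1)$. The gradient $\nabla_\theta J_x$ is $L_J$-Lipschitz in $\theta$, and $J_x\ge J_{\inf}$ on a set containing the iterates.\footnote{\citet{gelphman2026} state the lower bound on an open subset of the domain, and their proof applies it at the iterates. The subset must be read as containing them. For example, take $T=1$, $x=0$, $f=u$, $L=u^2/2$, $G=z-z^2/2$, $\phi_\theta=-\theta z$ and $T_\theta(u)=(u+\theta)/2$. All their other assumptions hold, but $J_x(\theta)=\theta$ has gradient $1$ everywhere.}
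\end{assumption}

\begin{definition}[Gradient and JFB Direction]
\label{def:vw}
Let $h_{\theta,x}=\nabla_uL+\nabla_uf^\top p_x$ along the trajectory from $x$, where $p_x$ is the adjoint state, and put
\[
v_{\theta,x}(t)=M_\theta^\top(I-D_\theta^\top)^{-1}h_{\theta,x},
\qquad
w_{\theta,x}(t)=M_\theta^\top h_{\theta,x}.
\]
The sample gradient is $\nabla_\theta J_x=\int_0^Tv_{\theta,x}\,dt$, and the sample JFB direction is $d_x^{JFB}=\int_0^Tw_{\theta,x}\,dt$. We write their means as
\[
g(\theta)=\E_x[\nabla_\theta J_x(\theta)],
\qquad
d(\theta)=\E_x[d_x^{JFB}(\theta)].
\]
\end{definition}
As in the original theorem, the adjoint representation of $\nabla_\theta J_x$ is part of the setting.

\begin{assumption}[Bounded Hamiltonian Gradient]
\label{as:h}
There is a constant $B_{\max}$ with $\norm{h_{\theta,x}(t)}\le B_{\max}$ for all $\theta,t,x$.
\end{assumption}

\begin{assumption}[Parameter Jacobian]
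\label{as:M}
There is a constant $\beta>0$ such that, for all $\theta,t,z$, the matrix $M_\theta$ has full row rank and $\norm{M_\theta}\le1/\sqrt\beta$.
\end{assumption}

For a random vector $X$, let $\operatorname{Var}_x[X]=\E_x\norm{X-\E_xX}^2$.

\begin{assumption}[Fluctuation over Initial States]
\label{as:var}
There are constants $\lambda_\pm$ with $\lambda_-I\preceq(M_\theta M_\theta^\top)^{-1}\preceq\lambda_+I$ for all $\theta,t,z$. For each $\theta,t$ there is a number $0<\delta_{var}<\lambda_--\gamma\lambda_+$ with
\begin{equation}
\operatorname{Var}_x[v_{\theta,x}(t)]\le\delta_{var}\,\norm{\E_x[M_\theta v_{\theta,x}(t)]}^2.
\label{eq:varx}
\end{equation}
\end{assumption}

\begin{assumption}[Fluctuation over Time]
\label{as:time}
The functions $v_{\theta,x}(t)$ and $w_{\theta,x}(t)$ are integrable in $t$, and jointly in $(t,x)$. With $C_v=\frac1T\int_0^Tv_{\theta,x}\,dt$, for all $\theta,t$,
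\begin{equation}
\norm{\E_x[v_{\theta,x}(t)-C_v]}^2\le\delta_\theta^2:=(\lambda_--\gamma\lambda_+-\delta_{var})\,\norm{\E_x[M_\theta v_{\theta,x}(t)]}^2.
\label{eq:vart}
\end{equation}
\end{assumption}

\begin{remark}
\label{rem:compare}
The hypotheses of \citet{gelphman2026} imply those above. Their Assumption~4.4 also bounds the condition number of $(M_\theta M_\theta^\top)^{-1}$ by $1/\gamma$, which already follows from $\gamma\lambda_+<\lambda_-$. Their Assumption~4.5 imposes the bound in \eqref{eq:varx} on $\operatorname{Var}_x[w_{\theta,x}(t)]$ as well. Their Assumption~4.6 bounds $\norm{\E_x[v_{\theta,x}(t)-C_v]}$ by $r_v=a_v+\delta_v\norm g$, bounds the analogous quantity for $w$ by $r_w=a_w+\delta_w\norm d$, and requires
\[
\max(r_v,r_w)^2\le\delta_\theta^2-\epsilon_v\norm g^2/T^2
\]
for some $\epsilon_v>0$. Discarding $r_w$ and the last term gives \eqref{eq:vart}.
\end{remark}

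\subsection{Relative Bias Lemma}
The left sides of \eqref{eq:varx} and \eqref{eq:vart} are the two parts of the variance of $v$ in the pair $(t,x)$, and $\delta_{var}$ cancels when the inequalities are added. This leads to the only lemma we need.

\begin{lemma}
\label{lem:bias}
Under Assumptions~\ref{as:T}--\ref{as:time}, $\ \norm{g(\theta)-d(\theta)}\le\sqrt\gamma\,\norm{g(\theta)}$ for every $\theta$.
\end{lemma}

\subsection{Convergence of SGD with JFB Updates}
Let $\xi_0,\xi_1,\dots$ be independent minibatches, of any size, of initial states drawn from $\rho$. Let $d_{\xi_j}^{JFB}$ be the average of $d_x^{JFB}$ over $x\in\xi_j$. Starting from a given $\theta_0$, the iteration is
\begin{equation}
\theta_{j+1}=\theta_j-\alpha_j\,d_{\xi_j}^{JFB}(\theta_j).
\label{eq:sgd}
\end{equation}
The symbol $\E$ without a subscript denotes expectation over all of the sampling. By Remark~\ref{rem:compare}, the next result contains Theorem~4.11 of \citet{gelphman2026}.

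\begin{theorem}
\label{thm:main}
Let $\alpha_j>0$ satisfy $\sum_j\alpha_j=\infty$ and $\sum_j\alpha_j^2<\infty$, and put $A_K=\sum_{j=0}^K\alpha_j$. Under Assumptions~\ref{as:T}--\ref{as:time}, the iterates \eqref{eq:sgd} satisfy
\[
\lim_{K\to\infty}\E\Bigg[\frac1{A_K}\sum_{j=0}^K\alpha_j\norm{\E_x[\nabla_\theta J_x(\theta_j)]}^2\Bigg]=0.
\]
\end{theorem}

Their Theorem~4.12 and Corollary~4.13 follow at once.

\begin{corollary}
\label{cor:prob}
In the setting of Theorem~\ref{thm:main}, $\liminf_j\E\norm{g(\theta_j)}^2=0$. If $j(K)\in\{0,\dots,K\}$ is drawn independently of the minibatches with probabilities $\alpha_j/A_K$, then $g(\theta_{j(K)})\to0$ in probability.
\end{corollary}

The proof of Lemma~\ref{lem:bias} also bounds the sampling noise by a multiple of the gradient norm, so the learning rate does not have to decay.

\begin{corollary}
\label{cor:constant}
Under Assumptions~\ref{as:T}--\ref{as:time}, let $\alpha_j=\alpha$ with $0<\alpha\le\gamma(1-\sqrt\gamma)/(4L_J)$. Then
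\[
\sum_{j=0}^\infty\E\norm{g(\theta_j)}^2\le\frac{2\,(F(\theta_0)-J_{\inf})}{\alpha(1-\sqrt\gamma)},
\]
and $g(\theta_j)\to0$ almost surely.
\end{corollary}

\section{Discussion}
The proof rests on a cancellation of the ratio $q=\gamma\lambda_+/\lambda_-$. Pointwise, the squared relative error of JFB is at most $\gamma q$. The fluctuation assumptions ensure that averaging over $(t,x)$ inflates this bound by a factor of at most $1/q$. The product is $\gamma$, whatever the conditioning, the horizon or the dimension.

\textbf{Limitations.} Like the original proof, ours needs $T_\theta$ to be contractive. The assumptions that remain are also strong. At a stationary point of $F$, inequality \eqref{eq:moment} below forces $v_{\theta,x}(t)=0$, and hence $h_{\theta,x}(t)=0$, for almost every $(t,x)$. The same is therefore true under the original assumptions. We do not treat the variants with additive error terms in Appendices~C and~D of \citet{gelphman2026}.

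\section{Conclusion}
Under a subset of the assumptions of \citet{gelphman2026}, the mean JFB direction approximates the true gradient with relative error at most $\sqrt\gamma$. Their convergence theorem follows from this bound and one telescoping sum.

\appendix
\section{Proof of Main Result}
\label{app:proofs}
Sections~\ref{app:lemma} and~\ref{app:theorem} make up the entire proof of the main theorem.

\subsection{Proof of Lemma~\ref{lem:bias}}
\label{app:lemma}
\textit{Lemma~\ref{lem:bias}}: Under Assumptions~\ref{as:T}--\ref{as:time}, $\norm{g(\theta)-d(\theta)}\le\sqrt\gamma\,\norm{g(\theta)}$ for every $\theta$.

\begin{proof}
Fix $\theta$, drop the subscripts, and put $q=\gamma\lambda_+/\lambda_-\in[\gamma,1)$. Contractivity gives $\norm D\le\gamma$, so $v$ is bounded by $B_{\max}/((1-\gamma)\sqrt\beta)$. Assumption~\ref{as:var} gives $\lambda_+^{-1}I\preceq MM^\top\preceq\lambda_-^{-1}I$. Let $\E_{t,x}$ denote the average over $x\sim\rho$ and an independent uniform $t\in[0,T]$. Then $\bar v:=\E_{t,x}v=\E_xC_v=g/T$ and $\E_{t,x}w=d/T$.

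\textit{Step 1 (pointwise error).} Let $y=(I-D^\top)^{-1}h$. Then $v=M^\top y$ and $w=M^\top(y-D^\top y)$, so
\begin{equation}
\norm{v-w}^2=\norm{M^\top D^\top y}^2
\le\frac{\gamma^2}{\lambda_-}\norm y^2
\le\frac{\gamma^2\lambda_+}{\lambda_-}\norm{M^\top y}^2
=\gamma q\,\norm v^2.
\label{eq:pointwise}
\end{equation}

\textit{Step 2 (second moment).} For each $t$, add \eqref{eq:varx} and \eqref{eq:vart}, and then use Jensen's inequality and $\norm M^2\le1/\lambda_-$:
\[
\E_x\norm{v-\bar v}^2
=\operatorname{Var}_x[v]+\norm{\E_xv-\bar v}^2
\le(\lambda_--\gamma\lambda_+)\norm{\E_x[Mv]}^2
\le(1-q)\,\E_x\norm v^2.
\]
The average of the left side over $t$ is $\E_{t,x}\norm v^2-\norm{\bar v}^2$. Hence
\begin{equation}
q\,\E_{t,x}\norm v^2\le\norm{\bar v}^2.
\label{eq:moment}
\end{equation}

\textit{Step 3 (averaging).} By Jensen's inequality, \eqref{eq:pointwise} and \eqref{eq:moment},
\[
\norm{g-d}^2\le T^2\,\E_{t,x}\norm{v-w}^2\le\gamma T^2q\,\E_{t,x}\norm v^2\le\gamma T^2\norm{\bar v}^2=\gamma\norm g^2.\qedhere
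\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}
\textit{Theorem~\ref{thm:main}}: Under Assumptions~\ref{as:T}--\ref{as:time}, if $\alpha_j>0$, $\sum_j\alpha_j=\infty$ and $\sum_j\alpha_j^2<\infty$, then $A_K^{-1}\sum_{j=0}^K\alpha_j\E\norm{g(\theta_j)}^2\to0$.

\begin{proof}
The sample gradients are uniformly bounded, so $\nabla F=g$ by dominated convergence. Since $g$ is $L_J$-Lipschitz,
\[
F(\theta_{j+1})\le F(\theta_j)-\alpha_j\langle g(\theta_j),d_{\xi_j}^{JFB}(\theta_j)\rangle+\tfrac12L_J\alpha_j^2\norm{d_{\xi_j}^{JFB}(\theta_j)}^2.
\]
Given $\theta_j$, the mean of $d_{\xi_j}^{JFB}(\theta_j)$ is $d(\theta_j)$. By Lemma~\ref{lem:bias}, $\langle g,d\rangle=\norm g^2-\langle g,g-d\rangle\ge(1-\sqrt\gamma)\norm g^2$. Take expectations, sum over $j\le K$, and use $F(\theta_{K+1})\ge J_{\inf}$:
\begin{equation}
(1-\sqrt\gamma)\sum_{j=0}^K\alpha_j\,\E\norm{g(\theta_j)}^2
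\le F(\theta_0)-J_{\inf}+\frac{L_J}2\sum_{j=0}^K\alpha_j^2\,\E\norm{d_{\xi_j}^{JFB}(\theta_j)}^2.
\label{eq:telescope}
\end{equation}
Assumptions~\ref{as:h} and~\ref{as:M} give $\norm{d_{\xi_j}^{JFB}}\le TB_{\max}/\sqrt\beta$. Thus every expectation above is finite, and the right side of \eqref{eq:telescope} is bounded in $K$. Dividing by $A_K\to\infty$ completes the proof.
\end{proof}

\section{Further Consequences}

\subsection{Proof of Corollary~\ref{cor:prob}}
\begin{proof}
If $\liminf_j\E\norm{g(\theta_j)}^2$ were positive, the left side of \eqref{eq:telescope} would be unbounded, because $\sum_j\alpha_j=\infty$. For the second claim, Markov's inequality and Theorem~\ref{thm:main} give, for each $\epsilon>0$,
\[
P\big(\norm{g(\theta_{j(K)})}\ge\epsilon\big)\le\frac1{\epsilon^2A_K}\sum_{j=0}^K\alpha_j\,\E\norm{g(\theta_j)}^2\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:constant}}
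\begin{proof}
By \eqref{eq:pointwise}, $\norm w\le2\norm v$. For fixed $\theta$, Jensen's inequality, \eqref{eq:moment} and $q\ge\gamma$ give
\[
\E_{\xi_j}\norm{d_{\xi_j}^{JFB}(\theta)}^2\le T^2\,\E_{t,x}\norm w^2\le4T^2\,\E_{t,x}\norm v^2\le\frac4\gamma\norm{g(\theta)}^2.
\]
The derivation of \eqref{eq:telescope} is valid for any positive learning rates. Since $2L_J\alpha/\gamma\le(1-\sqrt\gamma)/2$, the last term of \eqref{eq:telescope} is at most half of the left side. Absorbing it and letting $K\to\infty$ gives the stated bound. The series $\sum_j\norm{g(\theta_j)}^2$ therefore has finite mean, so its terms tend to zero almost surely.
\end{proof}

\subsection{Recovering the Original Constant}
If the margin $\epsilon_v$ of Remark~\ref{rem:compare} is available, the same argument also recovers the constants of \citet{gelphman2026}. Keeping the term $-\epsilon_v\norm{\bar v}^2$ in Step~2 improves \eqref{eq:moment} to
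\[
q\,\E_{t,x}\norm v^2\le(1-\epsilon_v)\norm{\bar v}^2.
\]
When $g\ne0$, this and $\norm{\bar v}^2\le\E_{t,x}\norm v^2$ force $\gamma\le q\le1-\epsilon_v$. Step~3 then gives
\[
\norm{g-d}^2\le\gamma(1-\epsilon_v)\norm g^2\le(1-\epsilon_v)^2\norm g^2.
\]
Hence $\langle g,d\rangle\ge\epsilon_v\norm g^2$, which also holds trivially when $g=0$. This is their Lemma~4.9, and it shows that \eqref{eq:telescope} remains true with $\epsilon_v$ in place of $1-\sqrt\gamma$.

\end{document}
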